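# Helpful Moves Make Two Gaussians Harder to Cluster: Semirandom Thresholds for Partial Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partial recovery for a balanced mixture of two identity-covariance Gaussians in $\mathbb R^d$, as $d\to\infty$. The centers are symmetric about the origin, at a fixed distance $\Delta$. An adversary may move the points, but only helpfully: either straight toward their own centers, or perpendicular to the true decision boundary in the direction of their own side. Without the adversary, the threshold is $16d/\Delta^4$ points.

For both kinds of moves, we prove that the threshold is strictly larger at every $\Delta$, and that it equals $d\exp((2+o(1))(\ln2/\Delta)^2)$ as $\Delta\to0$. A polynomial-time algorithm succeeds with $d^{(1+o(1))(\ln 2/\Delta)^2}$ points, and lower bounds for statistical query algorithms and low-degree tests match this exponent. For perpendicular moves we determine the exponent, in the same sense, at every $\Delta$ outside a discrete set. For these moves we also show that the Peng–Wei semidefinite program on $d\ll N\le e^{o(d)}$ points has a sharp threshold at $\Delta\approx0.941$.

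## 1 Introduction

Given $N$ points from a mixture of two Gaussians, partial recovery asks for a labeling that correlates with the true one. For two equally likely, identity-covariance components at distance $\Delta$ in high dimension $d$, this becomes possible at $N/d=16/\Delta^4$. Principal component analysis attains that threshold [BBP05, LDB+16, BMV+18].

How much of this picture survives when the points are moved?

Mixon, Villar and Ward [MVW16] proved partial recovery guarantees for the $k$-means semidefinite program (SDP) of Peng and Wei [PW07]. Chen [Che16] studied the same program for well-separated clusters after a fraction of the points is displaced by a bounded distance. That work was prompted by Moitra, Perry and Wein [MPW16], who considered the stochastic block model with a monotone adversary in the sense of [BS95, FK01]. They showed that SDP guarantees survive helpful changes, whereas the information-theoretic threshold strictly shifts.

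For Gaussian mixtures, Awasthi and Vijayaraghavan [AV18] introduced a helpful adversary that moves points toward their centers. They analyzed Lloyd's algorithm at a separation that grows with $N$, and showed that the adversary can force some points to be misclassified. Fei and Chen [FC18] proved semirandom guarantees for an SDP at sufficiently large separation. To our knowledge, the effect of helpful moves on the partial recovery threshold has remained open.

We show that the effect is much larger than a constant factor. For a symmetric, balanced pair of Gaussians, our results are as follows.

- Helpful moves raise the threshold at every separation. As $\Delta\to0$, they raise it from $16d/\Delta^4$ to $d\exp((2+o(1))(\ln2/\Delta)^2)$ (Theorem 3.1).
- They also open a gap between information and computation. The sample exponent of our efficient algorithm is $(1+o(1))(\ln 2/\Delta)^2$, and statistical query and low-degree lower bounds match it (Theorem 3.4).
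- Against perpendicular moves, the Peng–Wei SDP succeeds above $\Delta_1\approx 0.941$ and fails below it, provided $d\ll N\le e^{o(d)}$ (Theorem 3.8). Below $\Delta_1$, statistical query algorithms need the equivalent of $d^{2-o(1)}$ samples.

The constant $\ln 2$ has a simple origin. Along the line through the centers, unlabeled data reveal only the distance of each point from the origin. Helping a point on the wrong side can reduce this distance. The adversary cannot thin out the tail on the correct side, but a single Gaussian has two tails. Together they cover the correct-side tail up to the distance $x$ at which $e^{x\Delta/2}\approx2$.

Our lower bounds use the second moment method as in [BMV+18], the hidden-direction framework of [DKS17], and its conditional form for single-index models [DPLB24]. Gaps of a similar shape were recently found for mean estimation with adversarially missing data [DKP26, VPHK26]. The main new ingredient is the adversary of Lemma 3.3. Moving a point toward its center changes its norm, so the size of each move is visible, and the data must look Gaussian conditionally on that size.

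Spectral algorithms for a hidden direction are known for independent samples [DH24]. Ours must also withstand unbounded moves that depend on the whole sample. It combines the search for a polynomial of excess variance, as in [DKS18], with a gradient matrix, as in [DKK+21].

## 2 Preliminary: The Semirandom Model and Partial Recovery

Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal variable $\gamma$. Put $\bar\Phi=1-\Phi$, and let $h_j$ be the orthonormal Hermite polynomials. We write $f^e$ for the even part of a function $f$. Throughout, $s=\Delta/2$. Integrating $\varphi(y-s)=e^{sy-s^2/2}\varphi(y)$ gives

$$\bar\Phi(x-s)\ge e^{sx-s^2/2}\,\bar\Phi(x).\tag{1}$$

**The model.** Let $u\in\mathbb R^d$ be an unknown unit vector. The original points are $x_i=z_isu+g_i$ for $i\le N$, with independent uniform signs $z_i$ and independent $g_i\sim\mathcal N(0,I_d)$. The adversary sees everything. We consider two models.

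- *Shrinking* [AV18]: $x_i'=z_isu+\lambda_ig_i$, with $\lambda_i\in[0,1]$.
- *Pushing*: $x_i'=x_i+r_iz_iu$, with $r_i\ge0$. Such a move can only increase the likelihood ratio in favor of the true label.

The two are related by

$$zsu+\lambda g=\lambda\,(x+rzu)\qquad\text{when }\lambda=s/(s+r).\tag{2}$$

An algorithm receives $\Delta$ and the $x_i'$, and outputs $\hat z\in\{\pm1\}^N$. It achieves *partial recovery* if $\mathbb E|\langle\hat z,z\rangle|/N$ stays bounded away from zero as $d\to\infty$, uniformly over $u$ and the adversary. Let $\alpha^*(\Delta)$ be the infimum of the $\alpha$ for which this is possible with $N=\lceil\alpha d\rceil$. Limits in $\Delta$ are always taken after the limit in $d$.

Write $z_ix_i=t_iu+w_i$, where $t_i\sim\mathcal N(s,1)$ and $w_i$ is standard Gaussian in $u^\perp$. Put $\omega_i=x_i'/\|x_i'\|$. By (2), in both models $z_i\omega_i$ points in the direction of $y_iu+w_i$ for some $y_i\in[t_i,\infty]$. Consequently:

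- **(P1)** $|\langle\omega_i,u\rangle|\ge (t_i)_+/\|x_i\|$.
- **(P2)** The component of $z_i\omega_i$ in $u^\perp$ is $\beta_iw_i/\|w_i\|$ for some $\beta_i\in[0,1]$.
- **(P3)** If $\langle v,u\rangle>0$ and $z_i\langle x_i,v\rangle>0$, then $z_i\langle x_i',v\rangle>0$.

**Rounding.** It suffices to find a direction correlated with $u$.

**Proposition 2.1.** *For any data-dependent unit vector $v$, the labels $\hat z_i=\operatorname{sign}\langle x_i',v\rangle$ satisfy*

$$\mathbb E|\langle\hat z,z\rangle|/N\ge(2\Phi(s)-1)\,\mathbb E|\langle v,u\rangle|-C\sqrt{d/N}.$$

*Proof.* We may take $\langle v,u\rangle>0$. By (P3), every $i$ with $z_i\langle x_i,v\rangle>0$ is labeled correctly. By the VC inequality for halfspaces [Ver18], the fraction of such $i$ is $\Phi(s\langle v,u\rangle)$, up to an error whose supremum over $v$ has mean $O(\sqrt{d/N})$. Now use the concavity of $\Phi$ on $[0,\infty)$. □

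To *round* a nonzero matrix $M\succeq0$, we choose $v$ from an orthonormal eigenbasis with probability proportional to its eigenvalue, and output these labels. Given $M$, we have $\mathbb E\langle v,u\rangle^2=u^TMu/\operatorname{Tr}M$.

**Independent adversaries.** For lower bounds we take $u$ uniformly random. A *rule* is a joint law of $(r,y)$ with $r\ge0$ and $y-r\sim\mathcal N(s,1)$. The adversary draws each $r_i$ independently from the law of $r$ given $y-r=t_i$. Put $\tilde x_i=x_i+r_iz_iu$.

For an *open* rule, the algorithm is given the pairs $(r_i,\tilde x_i)$. By (2), a lower bound for an open rule holds in both models. For a *closed* rule, the algorithm is given only the $\tilde x_i$, and a lower bound holds in the pushing model.

For an open rule, let $f_r$ be the density of $y$ given $r$. For a closed rule, let it be the unconditional density of $y$. Define

$$A_j=\mathbb E_r\Big(\int h_jf_r\Big)^2,\qquad \psi(\rho)=\sum_{j\text{ even}}A_j\rho^j,\qquad \chi^2=\psi(1)-1=\mathbb E_r\int\frac{(f_r^e-\varphi)^2}{\varphi}.$$

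We only use rules with $\chi^2<\infty$.

Let $Q$ be the law under which $\tilde x$ is standard Gaussian and independent of $r$. Let $L_u^+$ and $L_u^-$ be the even and odd parts of $f_r/\varphi$, evaluated at $\langle\tilde x,u\rangle$. For a function $F$ of one observation, $\mathbb E[F\mid u]=\mathbb E_Q[FL_u^+]$ and $\mathbb E[zF\mid u]=\mathbb E_Q[FL_u^-]$. With $\rho=\langle u,u'\rangle$, Hermite orthogonality and $|L^-_u|\le L^+_u$ give

$$\mathbb E_Q[L_u^+L_{u'}^+]=\psi(\rho),\qquad |\mathbb E_Q[L_u^-L_{u'}^-]|\le(1+\chi^2)|\rho|.\tag{3}$$

For independent uniform $u,u'$, the density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$, and $\mathbb E\rho^j\le(j/d)^{j/2}$ for even $j$. The next two propositions are standard arguments, adapted to label recovery.

**Proposition 2.2.** *Suppose a rule satisfies $\ln\psi(\rho)\le-B\ln(1-\rho^2)$ for all $|\rho|<1$. If $\alpha<1/(2B)$ and $N\le\lceil\alpha d\rceil$, then every algorithm has $\mathbb E|\langle\hat z,z\rangle|/N\to0$. One may always take $B=\chi^2$.*

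*Proof.* Fix $i\ne j$. The quantity $\mathbb E[z_iz_j\hat z_i\hat z_j]$ is the $Q^N$-inner product of $\hat z_i\hat z_j$ with $\mathbb E_u[L_u^-(i)L_u^-(j)\prod_{k\ne i,j}L_u^+(k)]$. By Cauchy–Schwarz and (3), its square is at most

$$(1+\chi^2)^2\,\mathbb E[\rho^2\psi(\rho)^{N-2}]\le(1+\chi^2)^2\sqrt d\int_{-1}^1\rho^2(1-\rho^2)^{(1/2-B\alpha)d-3/2}\,d\rho=O(1/d).$$

Summing over $i,j$ gives $\mathbb E\langle\hat z,z\rangle^2=o(N^2)$. The last claim follows from $\psi(\rho)\le1+\chi^2\rho^2$. □

The oracle $\mathrm{VSTAT}(n)$ of [FGR+17] models access to $n$ samples. Given a $[0,1]$-valued function with mean $p$, it returns $p$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

We call a model *$\ell$-hard* if it has an adversary, acting independently and identically on the points, with the following two properties. Here $\kappa\in(0,1)$ is any constant and $K=\lceil d^{\kappa/(2\ell)}\rceil$.

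1. Suppose an algorithm makes at most $e^K$ queries to $\mathrm{VSTAT}(d^{\ell-\kappa})$ for the law of $x'$, and outputs a classifier $F:\mathbb R^d\to\{\pm1\}$. Then, for some valid oracle, $\mathbb E\big|\mathbb E[zF(x')\mid u,F]\big|\to0$.
2. There is a rotation-invariant law $Q'$ on $\mathbb R^d$ such that, for $N\le d^{\ell-\kappa}$, every polynomial $p$ of degree at most $K$ in the data satisfies $|\mathbb Ep-\mathbb E_{Q'^N}p|\le o(1)\sqrt{\operatorname{Var}_{Q'^N}p}$.

The second property says that low-degree tests [KWB22] cannot even detect the clusters.

**Proposition 2.3.** *Suppose a rule has $\chi^2<\infty$ and $A_j=0$ for all even $j$ with $0<j<2\ell$. Then the pushing model is $\ell$-hard. If the rule is open, so is the shrinking model.*

*Proof.* We have $0\le\psi(\rho)-1\le\chi^2\rho^{2\ell}$. Put $n=d^{\ell-\kappa}$.

Fix a query, with mean $p_0$ under $Q$ and true mean $p_u$. Let $S$ be the set of $u$ with $p_u-p_0>\sqrt{p_0(1-p_0)/(2n)}$, and suppose it has measure $\beta>0$. Averaging over $S$ and applying Cauchy–Schwarz and then Jensen's inequality gives

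$$\frac1{2n}\le\mathbb E_{u,u'\in S}[\psi(\rho)-1]\le\chi^2\big(\beta^{-2}\,\mathbb E\rho^{2\ell K}\big)^{1/K}\le\chi^2\beta^{-2/K}(2\ell K/d)^\ell.$$

Thus $\beta^{2/K}=O(d^{-\kappa/2})$, so $\beta\le e^{-2K}$ for large $d$. Downward deviations are handled in the same way. Outside these two sets, $p_0$ is a valid answer, because $p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|$.

Run the algorithm with all answers computed under $Q$. This run is independent of $u$, and it is valid with probability at least $1-2e^{-K}$. By Cauchy–Schwarz and (3), its output satisfies

$$\mathbb E_u\big|\mathbb E_Q[FL_u^-]\big|\le\big((1+\chi^2)\,\mathbb E|\rho|\big)^{1/2}\to0.$$

For the second property, let $Q'$ be the law of $x'$ under $Q$. Project the likelihood ratio onto functions of degree at most $K$ in the $\tilde x_i$, allowing arbitrary dependence on any revealed $r_i$. The squared norm of the projection is

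$$\sum_{\substack{j_1,\dots,j_N\text{ even}\\ j_1+\dots+j_N\le K}}A_{j_1}\cdots A_{j_N}\,\mathbb E\rho^{j_1+\dots+j_N}\le\psi\big(\sqrt{K/d}\big)^N\le e^{N\chi^2(K/d)^\ell}=1+o(1).$$

Cauchy–Schwarz finishes the proof. □

## 3 Robustness of the Thresholds for Partial Recovery

We consider in turn unrestricted algorithms, efficient algorithms, and the SDP.

### Step 1: Information

**Theorem 3.1.** *In both the shrinking and the pushing model:*

*(a) $\alpha^*(\Delta)>16/\Delta^4$ for every $\Delta>0$.*

*(b) $\ln\alpha^*(\Delta)=(2+o(1))(\ln2/\Delta)^2$ as $\Delta\to0$.*

We build one adversary that serves both this theorem and the next. The construction uses a restricted-range inequality of the kind studied in [MS84].

**Lemma 3.2.** *For each $\epsilon\in(0,1)$ there is $c>0$ such that, for large $T$, every polynomial $q$ of degree $n\le(1-\epsilon)T^2/2$ satisfies*

$$\int_{|y|>T}|q|\varphi\le e^{-cT^2}\int_{|y|\le T}|q|\varphi.$$

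*Proof.* The function $F=q\varphi$ is a combination of Hermite functions of index at most $n$. On their span, differentiation and multiplication by $y$ raise the index by at most one and have $L^2(dy)$ norm at most $\sqrt{2(n+1)}$.

Take $k=\lfloor\epsilon T^2/4\rfloor$. Then $\|(y/T)^kF\|_2\le(1-\epsilon/2)^{k/2}\|F\|_2$, and Cauchy–Schwarz gives

$$\int_{|y|>T}|F|\le\sqrt{2T}\,(1-\epsilon/2)^{k/2}\|F\|_2.$$

Also $\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le T\|F\|_2^2$ and $\|F\|_2^2\le\|F\|_1\|F\|_\infty$. Hence $\|F\|_2\le\sqrt T\|F\|_1$, and the claim follows. □

**Lemma 3.3.** *Fix $\epsilon\in(0,1/10]$ and put $T=\ln(2-5\epsilon)/s-1$. For all small $s$ there are two open rules, each with $\Pr(r>0)=2\epsilon$ and $r\le s/\sqrt\epsilon$, such that:*

*(i) the first has $\chi^2=O_\epsilon(e^{-T^2/2})$;*

*(ii) the second has $\chi^2<\infty$ and $A_j=0$ for all even $j$ with $0<j\le(1-\epsilon)T^2/2$.*

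*Proof.* Constants may depend on $\epsilon$. Put $\tau=\epsilon^{-1/2}$ and $\varphi_s(t)=\varphi(t-s)$, and assume $\tau s\le1$.

Let $r=\tau s$ with probability $\epsilon$, let $r$ be uniform on $(0,s)$ with probability $\epsilon$, and let $r=0$ otherwise. For each $r>0$ we will choose a density $f_r$ with $f_r^e=\varphi$. Before they move, the moved points then have sub-density

$$m(t)=\epsilon f_{\tau s}(t+\tau s)+\frac\epsilon s\int_0^sf_r(t+r)\,dr.$$

If $m\le\varphi_s$, then setting $f_0=(\varphi_s-m)/(1-2\epsilon)$ completes a rule. Only $f_0$ contributes to $\chi^2$ and to the even $A_j$ with $j>0$.

**An approximate solution.** Define

$$k(\xi)=1+\frac{\cosh\xi-1}{\epsilon}-\Big(\frac{\sinh\xi}{\xi}-1\Big),\qquad b(\xi)=\frac{\cosh\tau\xi-k(\xi)}{\sinh\tau\xi}.$$

Comparing power series gives $1\le k(\xi)\le\cosh\tau\xi$. Thus $b$ is smooth and odd, and $|b|\le1$.

For $|y|\le T+1$, set

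$$f_{\tau s}(y)=\varphi(y)(1+b(sy)),\qquad f_r(y)=\varphi(y)\quad(0<r<s).$$

For $|y|>T+1$, set all of them equal to $2\varphi(y)1_{y>0}$. These are densities with even part $\varphi$.

Let $m^\circ$ be the function $m$ obtained by using the displayed formulas for all $y$. For $|st|\le1$ we have

$$\frac{m^\circ(t)}{\varphi(t)}=M(st)+O(s^2),\qquad M(\xi)=\epsilon e^{-\tau\xi}(1+b(\xi))+\epsilon\int_0^1e^{-\theta\xi}\,d\theta\ \ge0.$$

The function $b$ was chosen so that

$$M^e(\xi)=\epsilon k(\xi)+\epsilon\frac{\sinh\xi}\xi=\cosh\xi-1+2\epsilon.\tag{4}$$

We check that $m\le\varphi_s$, with room to spare.

- If $t<-T-2$, then $m(t)=0$.
- If $t\ge0$, then $m(t)\le4\epsilon\varphi(t)$, while $\varphi_s(t)\ge e^{-s^2/2}\varphi(t)$.
- If $-T-2\le t\le0$, then $m\le m^\circ$. Here $\xi=s|t|\le\ln(2-5\epsilon)+s$, so (4) gives
$$M(-\xi)\le e^{-\xi}+e^\xi-2+4\epsilon\le e^{-\xi}-\epsilon+O(s).$$
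On the other hand, $\varphi_s(t)/\varphi(t)=e^{-\xi}+O(s^2)$.

So for small $s$ we have $m\le\varphi_s$ everywhere, and

$$\varphi_s-m\ge\epsilon\varphi/2\quad\text{on }[-T-2,\infty).\tag{5}$$

Define the error $E=(\varphi_s-m)^e-(1-2\epsilon)\varphi$. It is even, has integral zero, and satisfies $|E(y)|\le\varphi(y)\cosh sy$. On $[-T,T]$ we have $m=m^\circ$, so (4) gives $|E|=O(s^2)\varphi$ there.

**An exact correction.** Let $H$ be any even function supported on $[-T,T]$, with $\int H=0$ and $|H|=O(s^2)\varphi$. We show that the error $E$ can be replaced by $E-H$. Put

$$\bar H(y)=\frac1{4s}\int_{-2s}^{2s}H(y+x)\,dx,\qquad J(y)=\int_{-\infty}^y\bar H,\qquad a(r)=(1-r/s)^2,$$

and for $0<r<s$ put

$$F_r(y)=\frac{H(y-r)-H(y+r)}s+a''(r)J(y)-a(r)\bar H'(y).$$

The functions $J$ and $F_r$ are odd and supported on $|y|\le T+2s$. On this range, a shift of size $O(s)$ changes $\varphi$ by a bounded factor. Using $\bar\Phi(|y|)=O(\varphi(y))$, we obtain

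$$|\bar H|,|J|=O(s^2)\varphi,\qquad|\bar H'|=O(s)\varphi,\qquad|F_r|=O(1)\varphi.$$

Replace $f_r$ by $f_r+(s/\epsilon)F_r$ for $0<r<s$. For small $s$, this is still a density with even part $\varphi$.

The last two terms of $F_r(t+r)$ form the $r$-derivative of $a'(r)J(t+r)-a(r)\bar H(t+r)$. Hence $m(t)$ changes by

$$\int_0^sF_r(t+r)\,dr=H(t)-\frac1s\int_0^sH(t+2r)\,dr+\bar H(t)+\frac2sJ(t).$$

This change is $O(s)\varphi$ and is supported on $[-T-1,T+1]$, so (5) ensures that we still have a rule. The second term on the right has even part $-\bar H$, and $J$ is odd. The even part of the change is therefore exactly $H$. The new rule satisfies

$$(1-2\epsilon)(f_0^e-\varphi)=E-H.$$

**The choice of $H$.** Suppose $v$ is an even function on $[-T,T]$, with $|v|=O(s^2)$ and

$$\int_{|y|\le T}qv\varphi=\int_{|y|>T}qE\qquad\text{for all polynomials $q$ of degree at most }n.\tag{6}$$

Take $H=(E+v\varphi)1_{[-T,T]}$. The case $q=1$ shows that $\int H=0$. Moreover,

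$$E-H=E\,1_{|y|>T}-v\varphi\,1_{|y|\le T}$$

is orthogonal to every polynomial of degree at most $n$. Since $\int_{|y|>T}\varphi\cosh^2sy=O(e^{-T^2/2})$, we get $\chi^2=O(e^{-T^2/2}+\|v\|_\infty^2)$.

For (i), take $n=0$. Then (6) holds with a constant $v=O(e^{-T^2/2})$.

For (ii), take $n=\lfloor(1-\epsilon)T^2/2\rfloor$. We have $|E(y)|\le\varphi(y-s)+\varphi(y+s)$. Apply Lemma 3.2 to the two translates of $q$, with $T-s$ and $\epsilon/2$ in place of $T$ and $\epsilon$. This bounds the right side of (6) in absolute value by $O(e^{-cT^2})\int_{|y|\le T}|q|\varphi$. By the Hahn–Banach theorem, (6) has a solution with $\|v\|_\infty=O(e^{-cT^2})$. Since $E$ is even, the even part of $v$ is also a solution. □

**Proof of Theorem 3.1:**

*Part (a).* With no moves, $A_j=s^{2j}/j!$ and $\psi(\rho)=\cosh(s^2\rho)$. For small $\eta>0$, the density $\varphi(t-s)$ exceeds $\eta$ times the uniform density on $[-s-\sqrt3,-s+\sqrt3]$. Consider the open rule that pushes this portion by $r=s$.

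The moved points have $\mathbb Ey^2=1$, and the unmoved points still have $\mathbb Ey^2=1+s^2$. Thus $A_2=(1-\eta)s^4/2$. The remaining $A_j$ change by at most $C\eta$ in total, with $C=C(s)$, because both uniform densities divided by $\varphi$ lie in $L^2(\varphi)$. Therefore

$$\psi(\rho)\le\cosh(s^2\rho)-\eta s^4\rho^2/2+C\eta\rho^4.$$

With $c=s^4/(2\cosh s^2)$, this gives $\ln\psi(\rho)\le(s^4/2-c\eta)\rho^2+C\eta\rho^4$. Since $-\ln(1-\rho^2)\ge\rho^2+\rho^4/2$, Proposition 2.2 applies with $B=s^4/2-c\eta$ once $\eta$ is small. Hence $\alpha^*>s^{-4}=16/\Delta^4$.

*Part (b), lower bound.* Lemma 3.3(i) and Proposition 2.2 give $\ln\alpha^*\ge(1-o(1))\ln^2(2-5\epsilon)/(2s^2)$. Let $\epsilon\to0$.

*Part (b), upper bound.* Let $s$ be small, and put

$$s'=s-s^3,\qquad T=\frac{\ln2}{s'}+\frac{s'}2,\qquad p=2\bar\Phi(T),\qquad\alpha=\frac{s^{-7}}p.$$

Then $\ln\alpha=\ln^22/(2s^2)+O(\ln(1/s))$. Let $\Psi(v)$ be the average of the $k=\lceil pN\rceil$ largest values of $\sqrt d\,|\langle\omega_i,v\rangle|$. This is a seminorm. The algorithm maximizes it over unit vectors.

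Let $\nu=\mathbb E[\,|\gamma|\mid|\gamma|>T\,]=O(1/s)$. By (1), $\Pr(t_i>x+s^3)\ge\Pr(|\gamma|>x)$ for all $x\ge T$. So the top $p$-fraction of $\mathcal N(s,1)$ has mean at least $\nu+s^3$. With high probability, all $\|x_i\|$ and $\|w_i\|$ are $(1+o(1))\sqrt d$. Property (P1) and the law of large numbers now give

$$\Psi(u)\ge\nu+s^3-o(1).$$

For $v\perp u$, define $\Psi_0(v)$ in the same way from the values $|\langle w_i,v\rangle|$. By (P2), $\Psi(v)\le(1+o(1))\Psi_0(v)$. For a fixed unit $v$,

$$\mathbb E\Psi_0(v)\le T+\frac Nk\,\mathbb E(|\gamma|-T)_+\le\nu.$$

Also, $\Psi_0(v)$ is a $k^{-1/2}$-Lipschitz function of a standard Gaussian vector. It therefore exceeds $\nu+s^3/4$ with probability at most $e^{-ks^6/32}\le e^{-d/(32s)}$. Take a union bound over an $s^5$-net of size $(3/s^5)^d$. Passing from the net to the sphere costs a factor $(1-s^5)^{-1}$. With high probability, then, $\Psi(v)\le\nu+s^3/2$ for every unit $v\perp u$.

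By the triangle inequality, the maximizer $\hat v$ satisfies

$$\Psi(u)\le\Psi(\hat v)\le|\langle\hat v,u\rangle|\,\Psi(u)+\nu+s^3/2.$$

Hence $|\langle\hat v,u\rangle|\ge cs^4$. Proposition 2.1 gives correlation at least $c's^5-C/\sqrt\alpha$, which is positive for small $s$. □

In Lemma 3.3 we may let $\epsilon$ tend to zero slowly with $\Delta$. The exponential lower bound then holds for an adversary that pushes a vanishing fraction of the points through a vanishing distance. In the notation of [Che16], both $\epsilon_0$ and $R_0$ tend to zero.

### Step 2: Computation

Say that $y$ *dominates* $\mathcal N(s,1)$ if it can be coupled with $t\sim\mathcal N(s,1)$ so that $y\ge t$. Define

$$\Delta_\ell=\sup\big\{2s:\ \text{some $y$ dominating $\mathcal N(s,1)$ has }\mathbb Ey^{2j}=\mathbb E\gamma^{2j}\text{ for all }j\le\ell\big\}.$$

This sequence is nonincreasing. The smallest possible second moment is $\mathbb E\,t_+^2$, and every larger value is attainable. Hence $s=\Delta_1/2$ solves $(1+s^2)\Phi(s)+s\varphi(s)=1$, which gives $\Delta_1\approx0.941$.

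**Theorem 3.4.**

*(a) If $\Delta>\Delta_\ell$, then an algorithm running in time $\operatorname{poly}(N,d^\ell)$ achieves partial recovery in both models once $N\ge C(\Delta,\ell)\,d^\ell\log d$.*

*(b) If $\Delta<\Delta_\ell$, then the pushing model is $(\ell+1)$-hard.*

*(c) $\Delta_\ell=(1+o(1))\ln2/\sqrt\ell$ as $\ell\to\infty$.*

*(d) As $\Delta\to0$, the shrinking model is $\ell$-hard for some $\ell=(1-o(1))(\ln2/\Delta)^2$.*

In the pushing model, the upper and lower exponents thus both equal $\ell$ whenever $\Delta_\ell<\Delta<\Delta_{\ell-1}$. In either model, both are $(1+o(1))(\ln2/\Delta)^2$ as $\Delta\to0$. The proof uses three lemmas in one dimension.

**Lemma 3.5.** *Suppose $y_1,y_2,\dots$ dominate $\mathcal N(s,1)$, and their even moments up to order $2\ell$ converge to those of $\gamma$. Then for each $s'<s$, some $Y$ dominating $\mathcal N(s',1)$ matches these moments exactly and has a density $f$ with $\int f^2/\varphi<\infty$.*

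*Proof.* By truncation and dominated convergence, we may assume that each push $y_k-t$ is bounded. Choose $\rho\in(0,1)$ and $\beta>0$ with $\rho s-\beta\ge s'$, and put $\sigma=\sqrt{1-\rho^2}$. We take $Y=\rho y_k+\sigma\xi$, with $\xi$ symmetric and independent of $y_k$. The Hermite addition formula gives

$$\mathbb Eh_{2j}(Y)=\sum_{i=0}^j\binom{2j}{2i}^{1/2}\rho^{2j-2i}\sigma^{2i}\,\mathbb Eh_{2j-2i}(y_k)\,\mathbb Eh_{2i}(\xi).$$

Setting these to zero for $1\le j\le\ell$ gives a triangular system in the unknowns $\mathbb Eh_{2i}(\xi)$, $1\le i\le\ell$. Its solution tends to zero as $k\to\infty$.

For large $k$, this solution is realized by a density at most $2\varphi$ that equals $\varphi$ outside $[-\beta/2,\beta/2]$. Indeed, one adds to $\varphi$, on that interval, a small even polynomial with integral zero and the prescribed moments. Such a $\xi$ can be coupled to within $\beta$ of a standard normal variable. Hence $Y$ dominates $\mathcal N(\rho s-\beta,1)$.

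Finally, $y_k$ is within some constant $B$ of a standard normal variable. The density $n_\sigma$ of $\mathcal N(0,\sigma^2)$ satisfies

$$n_\sigma(x-b)\le e^{B^2/(2\sigma^2)}\big(n_\sigma(x-B)+n_\sigma(x+B)\big)\qquad\text{for }|b|\le B.$$

It follows that $f(x)\le C(\varphi(x-B)+\varphi(x+B))$. □

**Lemma 3.6.** *If $\Delta>\Delta_\ell$, there is $\delta\in(0,1)$ with the following property. Whenever a random variable $a\ge0$ has $\Pr(a>x)\ge\bar\Phi(x-s)-\delta$ for all $x\ge0$, some even or odd polynomial $q$ of degree at most $\ell$ satisfies*

$$\mathbb Eq(a)^2>(1+\delta)\,\mathbb Eq(\gamma)^2.$$

*Proof.* Otherwise, take counterexamples with $\delta\to0$. Their second moments are bounded, so a subsequence converges in law. The limit $a$ dominates $\mathcal N(s,1)$. Let $y=\pm a$, with an independent uniform sign. By Fatou's lemma and symmetry, $\mathbb Eq(y)^2\le\mathbb Eq(\gamma)^2$ for every $q$ of degree at most $\ell$.

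Put $\mu_j=\mathbb E\gamma^j-\mathbb Ey^j$. The matrix $(\mu_{i+j})_{0\le i,j\le\ell}$ is positive semidefinite, and $\mu_0=0$. If $\mu_{2i}=0$, then row $i$ vanishes. For $i\le\ell-2$, that row contains $\mu_{2i+2}$. Hence $\mu_2=\dots=\mu_{2\ell-2}=0$, and $\mu_{2\ell}\ge0$.

Now add $k$ to $a$ with probability $\mu_{2\ell}k^{-2\ell}$, independently of $a$. As $k\to\infty$, the resulting variables satisfy the hypothesis of Lemma 3.5. So $\Delta_\ell\ge\Delta$, a contradiction. □

**Lemma 3.7.** $\Delta_\ell\le(1+o(1))\ln2/\sqrt\ell$.

*Proof.* Let $k=\lfloor\sqrt\ell\rfloor$ and $q=k^{-1/2}\sum_{i=0}^{k-1}h_{\ell-1-2i}$. Then $q^2\varphi$ is an even probability density. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives

$$\int x^2q^2\varphi=(4-o(1))\ell,\qquad\int x^4q^2\varphi\le16\ell(\ell+1).$$

Under this density, therefore, $|x|/(2\sqrt\ell)\to1$ in probability.

Consider the even polynomial $p(y)=\int_0^yxq(x)^2\,dx$, of degree $2\ell$. For any random variable $y$,

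$$\mathbb Ep(y)=\int_0^\infty xq(x)^2\Pr(|y|>x)\,dx.$$

Since $x\bar\Phi(x)\le\varphi(x)$, we have $\mathbb Ep(\gamma)\le1$.

Fix $\eta>0$, and suppose $y$ dominates $\mathcal N(s,1)$ with $s=(1+\eta)\ln2/(2\sqrt\ell)$. By (1), and because $x\bar\Phi(x)/\varphi(x)\to1$,

$$\mathbb Ep(y)\ge\int_0^\infty xq(x)^2e^{sx-s^2/2}\,\bar\Phi(x)\,dx\ge2^\eta-o(1).$$

For large $\ell$, the even moments of $y$ up to order $2\ell$ cannot all be Gaussian. □

**Proof of Theorem 3.4:**

*Parts (b)–(d).* If $\Delta<\Delta_\ell$, Lemma 3.5 gives a closed rule with $\chi^2<\infty$ and $A_2=A_4=\dots=A_{2\ell}=0$. Proposition 2.3 then gives (b).

Lemma 3.3(ii) and Proposition 2.3 give (d), on letting $\epsilon\to0$. The same rule matches all even moments up to order $(1-\epsilon)T^2/2$, so $\Delta_\ell\ge(1-o(1))\ln2/\sqrt\ell$. Together with Lemma 3.7, this gives (c).

*Part (a).* Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ on $\mathbb R^d$. Let $\|f\|$ be the $L^2$ norm for the uniform law on the unit sphere, and put $\|f\|_N^2=N^{-1}\sum_if(\omega_i)^2$. The algorithm is as follows.

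1. Find $f\in\mathcal H_{\ell-1}\cup\mathcal H_\ell$ with $\|f\|=1$ that maximizes $\sigma=\|f\|_N$.
2. Round $M=\mathbb E_{g\sim\mathcal N(0,I_d)}[\nabla f(g)\nabla f(g)^T]$.

The first step consists of two generalized eigenvalue problems of size at most $d^\ell$. Let $\delta$ be as in Lemma 3.6. The following claims hold with high probability, for all adversaries at once.

**The maximum is large.** The variables $\sqrt d\,t_i/\|x_i\|$ are independent, and their common law tends to $\mathcal N(s,1)$. By (P1), the empirical law of $\sqrt d\,|\langle\omega_i,u\rangle|$ satisfies the hypothesis of Lemma 3.6. Let $q$ be the resulting polynomial, and let $j\in\{\ell-1,\ell\}$ have the same parity as $q$. Then

$$\|x\|^j\,q\big(\sqrt d\,\langle x,u\rangle/\|x\|\big)\in\mathcal H_j.$$

On the sphere, the moments of $\sqrt d\,\langle x,u\rangle$ converge to those of $\gamma$. Hence $\sigma^2\ge1+\delta/2$.

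**Polynomials that ignore $u$ are small.** Let $\mathcal H_j^0\subset\mathcal H_j$ consist of the polynomials that are constant in the direction $u$. For $f_0\in\mathcal H_j^0$, homogeneity and (P2) give

$$|f_0(\omega_i)|\le|f_0(w_i/\|w_i\|)|.$$

The right side does not depend on the adversary.

Take an orthonormal basis of $\mathcal H_j^0$ for the uniform law on the unit sphere of $u^\perp$. Evaluating it at the points $w_i/\|w_i\|$ gives independent isotropic vectors. By rotation invariance, each has squared norm $k=\dim\mathcal H_j^0\le d^\ell$. By the matrix Chernoff bound [Tro12], their empirical second moment matrix has norm at most $1+\delta/8$, except with probability $k\exp(-\delta^2N/(192k))$. On $\mathcal H_j^0$, the norms for the spheres of $u^\perp$ and $\mathbb R^d$ differ by a factor $1+O(1/d)$. Thus

$$\|f_0\|_N^2\le(1+\delta/4)\|f_0\|^2\qquad\text{for all }f_0\in\mathcal H_j^0.$$

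**The maximizer depends on $u$.** Write $f=f_0+f_1$, where $f_0$ is the orthogonal projection of $f$ onto $\mathcal H_j^0$. By the maximality of $\sigma$,

$$\sigma\le\|f_0\|_N+\|f_1\|_N\le\sqrt{1+\delta/4}+\sigma\|f_1\|.$$

So $\|f_1\|\ge c\delta$, however far the points were moved.

On $\mathcal H_j$, the Gaussian $L^2$ norm $\|\cdot\|_G$ is a constant multiple of $\|\cdot\|$. The polynomial $\tilde f(x)=f(x-\langle x,u\rangle u)$ lies in $\mathcal H_j^0$. Therefore

$$c\delta\|f\|_G\le\|f-\tilde f\|_G\le C_\ell\|\partial_uf\|_G.$$

The last inequality holds on each line parallel to $u$, by the equivalence of norms on univariate polynomials of degree at most $\ell$ that vanish at zero.

Finally, $u^TMu=\|\partial_uf\|_G^2$, and the Hermite expansion gives $\operatorname{Tr}M\le\ell\|f\|_G^2$. So $u^TMu/\operatorname{Tr}M$ is bounded below by a positive constant, and Proposition 2.1 applies. □

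### Step 3: The SDP

For two clusters, with $D_{ij}=\|x_i'-x_j'\|^2$, the Peng–Wei program is

$$\text{minimize }\operatorname{Tr}(DX)\quad\text{subject to}\quad\operatorname{Tr}X=2,\quad X1=1,\quad X\ge0,\quad X\succeq0.$$

Write $X=11^T/N+W$, and let $P$ be the matrix with columns $x_i'$.

**Theorem 3.8.** *Consider the pushing model, with $N/d\to\infty$ and $\log N=o(d)$.*

*(a) If $\Delta>\Delta_1$, then rounding $PWP^T$, for any optimal $W$, achieves partial recovery.*

*(b) If $\Delta<\Delta_1$, let the adversary move every point on the wrong side of the true decision boundary onto that boundary. Then, with high probability, every optimal $W$ satisfies*

$$z^TWz=o(N),\qquad u^TPWP^Tu=o(\operatorname{Tr}(PWP^T)).$$

*Proof.* All estimates hold with high probability. The constraints read $W\succeq0$, $W1=0$, $\operatorname{Tr}W=1$ and $W_{ij}\ge-1/N$.

Decompose $P=u\zeta^T+G$, where $\zeta_i=z_iy_i$ and $G$ has columns $z_iw_i$. The adversary does not affect $G$, and $\|G\|_{2\to2}^2\le(1+o(1))N$. The program maximizes

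$$V(W)=\frac{\operatorname{Tr}(PWP^T)}N=\frac{\zeta^TW\zeta+\operatorname{Tr}(GWG^T)}N.$$

Let $\bar G=G(I-11^T/N)$ and $W_0=\bar G^T\bar G/\|\bar G\|_F^2$. Distinct columns of $\bar G$ have inner products $o(d)$, and $\|\bar G\|_F^2=(1+o(1))Nd$. So the entries of $W_0$ are at least $-o(1/N)$, and $W_0$ is feasible. Moreover,

$$V(W_0)\ge\frac{\|\bar G\bar G^T\|_F^2}{N\|\bar G\|_F^2}\ge\frac{\|\bar G\|_F^2}{Nd}=1-o(1).$$

(a) Choose $B>1$ with $\theta=\mathbb E\min(t_+,B)^2>1$. Put $b_i=z_ic_{z_i}\min((t_i)_+,B)$, where the factors $c_\pm=1+o(1)$ are chosen so that $\sum_ib_i=0$. Then $\|b\|^2=(\theta+o(1))N$. Since $y_i\ge t_i$, we also have $\langle b,\zeta\rangle\ge(\theta-o(1))N$.

The matrix $W_1=bb^T/\|b\|^2$ thus has $V(W_1)\ge\theta-o(1)$, and its entries are at least $-2B^2/N$. Mixing it into $W_0$ with weight $1/(4B^2)$ gives a feasible matrix of value at least $1+c$, for a constant $c>0$. For every optimal $W$,

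$$\frac{u^TPWP^Tu}{\operatorname{Tr}(PWP^T)}=1-\frac{\operatorname{Tr}(GWG^T)}{NV(W)}\ge1-\frac{1+o(1)}{1+c}.$$

Proposition 2.1 applies.

(b) Now $y_i=(t_i)_+$, so $\|\zeta\|^2/N\to\theta=\mathbb E\,t_+^2<1$. Let $\Pi$ be the projection onto the row space of $G$. This is a uniformly random subspace of dimension $d-1=o(N)$, independent of $z$ and $\zeta$. Hence $\|\Pi z\|^2$ and $\|\Pi\zeta\|^2$ are $o(N)$.

For an optimal $W$, put $\beta=\operatorname{Tr}((I-\Pi)W)$. Then

$$1-o(1)\le V(W)\le\theta\beta+(1-\beta)+o(1).$$

So $\beta=o(1)$. It follows that $z^TWz$ and $\zeta^TW\zeta=u^TPWP^Tu$ are $o(N)$, while $\operatorname{Tr}(PWP^T)\ge(1-o(1))N$. □

In case (b), the SDP solution is asymptotically no closer in Frobenius norm to the true cluster matrix than the uninformative matrix $11^T/N$ is. By Theorem 3.4(b), the model is also $2$-hard throughout this range of $\Delta$. For $d\ll N\le d^{2-\kappa}$, then, the SDP reaches the separation below which efficient statistical query algorithms fail.

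## 4 Conclusion and Future Research

For a symmetric pair of Gaussians, helpful moves raise the partial recovery threshold at every separation, and exponentially in $1/\Delta^2$ at small separation. They also create a gap between information and computation, as measured by statistical queries and low-degree tests. We found the leading constant in both exponents as $\Delta\to0$.

Three questions remain. We have not determined $\alpha^*(\Delta)$ at a fixed $\Delta$. In the shrinking model, the norms of the points carry extra information, so the computational exponent may jump at separations below the $\Delta_\ell$. Finally, our analysis does not cover unequal weights or more than two clusters.
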